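\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Dec}{\mathcal{D}_{\mathcal{C}}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{Sequence Reconstruction for the Binary Substitution Channel: Exact Distance Thresholds and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A codeword of a binary code with length $n$ and minimum distance at least $d$ is read $m$ times, with at most $t$ substitutions per read. Wang, Yaakobi, and Zhang proved that the reads determine the codeword when their pairwise distances add up to more than a value $D(n,m,t,2\lceil d/2\rceil)$, assuming $n\geq m(t-\lceil d/2\rceil)+d$. We compute $D$ for all parameters for which it is defined. For $t\leq(n-\sqrt n)/2$, we show that their condition is valid and sharp for every number of distinct reads up to Levenshtein's threshold. Given $n\geq 2\lceil d/2\rceil$ and a polynomial-time half-distance decoder, we recover the codeword in polynomial time whenever some subset or multiset of the reads exceeds the optimal distance threshold, although detecting such a subset is NP-hard. Finally, we characterize the sets of reads that determine the codeword in every code of distance at least $d$ containing it, by a test that takes linear time for fixed $t$.
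\end{abstract}

\section{Introduction}

Suppose that a receiver holds several noisy reads of one codeword $\x$, taken from a binary code of length $n$ and minimum distance at least $d$. Each read contains at most $t$ substitutions, where $t\geq e\triangleq\lceil d/2\rceil$, so a single read need not determine $\x$. Recovering $\x$ from all the reads together is the \emph{sequence reconstruction problem} of Levenshtein~\cite{Lev}. It arises in DNA storage, where sequencing returns many copies of each strand.

Levenshtein determined the largest number $N(n,t,d)$ of distinct reads that can be consistent with two codewords. Far fewer reads often suffice, and Wang, Yaakobi, and Zhang~\cite{WYZ} asked how a receiver can recognize this. They introduced $D(n,m,t,d)$, the largest sum of pairwise distances of $m$ distinct words lying in two radius-$t$ balls whose centers are at distance $d$. Their main theorem~\cite[Theorems 2 and 3]{WYZ} says that, for $n\geq m(t-e)+d$, any $m$ reads whose distance sum exceeds
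$$D(n,m,t,2e)=2e\lfloor m^2/4\rfloor+m(m-1)(t-e)$$
determine $\x$.

This leaves three gaps. First, for $t>e$ the theorem allows only $O(n)$ reads, whereas $N(n,t,d)=\Theta(n^{t-e})$ for fixed $t$. For more reads, \cite{WYZ} gives an upper bound on $D$, proves it tight in a case covered by Baranyai's theorem, and leaves the exact value open. Second, the algorithm of~\cite{WYZ} searches a set whose size can be exponential in $t$, and may first have to search for a suitable subset of the reads. Third, the condition is not necessary. We address all three, as follows.
\begin{itemize}
\item We determine $D(n,m,t,d)$ for all $1\leq d\leq n$, $t\geq e$, and $2\leq m\leq N(n,t,d)$ (Theorem~\ref{thm:D}). This gives the optimal threshold on the distance sum for all parameters.
\item For $t\leq(n-\sqrt n)/2$, we prove that this threshold is $D(n,m,t,2e)$ for every such $m$, and that a weaker hypothesis on the reads already suffices (Theorem~\ref{thm:main}). The restriction on $t$ cannot be relaxed to $t\leq n/2$.
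\item For $n\geq2e$, we recover $\x$ whenever some subset or multiset of the reads exceeds its optimal threshold. The running time and the number of calls to a half-distance decoder are polynomial in $m$ and $n$, with $t$ and $d$ unbounded (Theorem~\ref{thm:poly}). In the range of~\cite{WYZ}, one linear program and $2e\leq d+1$ calls suffice (Theorems~\ref{thm:LP} and~\ref{thm:multi}). Finding the subset itself is NP-hard (Theorem~\ref{thm:NP}), as conjectured in~\cite{WYZ}.
\item We give a necessary and sufficient condition for the reads to determine $\x$ in every code of distance at least $d$ that contains $\x$. For fixed $t$, testing it and recovering $\x$ take $O(mn)$ time and at most $2^t$ decoder calls (Theorems~\ref{thm:iff} and~\ref{thm:general}).
\end{itemize}

Two other works give closely related tests. Junnila, Laihonen, and Lehtil\"a~\cite{JLL} use the vote counts of the coordinates to verify the outcome of majority decoding. Papadopoulou \emph{et al.}~\cite{PYRW} give a stopping rule for majority decoding when every read has exactly $t$ errors. Remark~\ref{rem:compare} compares such tests with ours. Reconstruction above Levenshtein's threshold by thresholded voting was developed in~\cite{YB,AY}. Our rounding step adapts the averaging argument of Forney's generalized minimum distance decoding~\cite{Forney}. Section~\ref{sec:equiv} adapts the closest string search tree of Gramm, Niedermeier, and Rossmanith~\cite{GNR} and uses an algorithm of Ma and Sun~\cite{MS}.

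Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:D} computes the thresholds. Section~\ref{sec:alg} presents the algorithm based on linear programming, Section~\ref{sec:equiv} treats the equivalent condition, and Section~\ref{sec:concl} lists some remaining questions.

\section{Preliminaries and Basic Results}\label{sec:pre}

Let $\Sigma_2=\{0,1\}$. We write $d_H$ for Hamming distance, $\wt$ for Hamming weight, and $B_t(\x)$ for the ball of radius $t$ around $\x\in\Sigma_2^n$. Binomial coefficients outside their usual range are zero. Throughout, $1\leq d\leq n$ and $e=\lceil d/2\rceil\leq t$. We may assume $t\leq n$, since larger radii give the same balls. The code $\C\subseteq\Sigma_2^n$ has minimum distance at least $d$.

Up to a translation and a permutation of the coordinates, the intersection of two balls with centers at distance $d$ is
$$I_d\triangleq B_t(0^n)\cap B_t(1^d0^{n-d}).$$
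Split a word as $\bu\bv$, with \emph{head} $\bu\in\Sigma_2^d$ and \emph{tail} $\bv\in\Sigma_2^{n-d}$. Then
\begin{equation}\label{eq:member}
\bu\bv\in I_d\iff \wt(\bv)+\max\{\wt(\bu),d-\wt(\bu)\}\leq t.
\end{equation}
The number of words of $I_d$ with tail weight at least $w$ is therefore
$$N_w(n,t,d)\triangleq\sum_{i=w}^{t-\lceil d/2\rceil}\binom{n-d}{i}\sum_{h=d-t+i}^{t-i}\binom dh ,$$
and $N(n,t,d)=N_0(n,t,d)$ is Levenshtein's threshold. For $m\leq N(n,t,d)$, put
$$W_d(m)\triangleq\sum_{w\geq1}\min\{m,N_w(n,t,d)\},\qquad
\Lambda_d(m)\triangleq\min\{W_d(m),(n-d)\lfloor m/2\rfloor\}.$$
Thus $W_d(m)$ is the sum of the $m$ largest tail weights in $I_d$.

\begin{definition}
Let $Z$ be a multiset of $m$ words $\z_1,\dots,\z_m$. The \emph{minority count} $a_k$ is the smaller of the number of zeros and the number of ones that these words have in coordinate $k$. Let
$$S(Z)\triangleq\sum_{i<j}d_H(\z_i,\z_j)=\sum_{k=1}^na_k(m-a_k),$$
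and let $T_j(Z)$ be the sum of the $n-j$ smallest minority counts.
\end{definition}

Both $S$ and $T_j$ are invariant under translations and coordinate permutations. The value $D(n,m,t,d)$ is the maximum of $S(Z)$ over the $m$-subsets $Z$ of $I_d$. It is defined for $2\leq m\leq N(n,t,d)$.

\begin{definition}
A set or multiset is \emph{ambiguous} if its words lie in $B_t(\x)\cap B_t(\y)$ for some $\x,\y$ with $d_H(\x,\y)\geq d$. A set $Z$ is a \emph{triggering set} if $S(Z)>S(Z')$ for every ambiguous set $Z'$ of the same size. A multiset $Z$ is a \emph{triggering multiset} if $S(Z)>S(Z')$ for every ambiguous multiset $Z'$ of the same size.
\end{definition}

Reads that are not ambiguous are consistent with at most one codeword of $\C$. The word ``triggering'' comes from~\cite{WYZ}. Here it refers to the lowest threshold that is valid for all codes of distance at least $d$.

For integers $L\geq1$ and $\Lambda\geq0$, define
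$$\Phi_m(L,\Lambda)\triangleq\Lambda(m-2q-1)+Lq(q+1),\qquad\text{where } q=\lfloor\Lambda/L\rfloor,$$
and set $\Phi_m(0,0)=0$. The first lemma restates the convexity bound of~\cite[Lemma 4]{WYZ} in terms of $T_j$.

\begin{lemma}\label{lem:convex}
Let $Z$ be a multiset of $m$ words, and let $\Lambda$ be an integer with $T_j(Z)\leq\Lambda\leq(n-j)\lfloor m/2\rfloor$. Then
$$S(Z)\leq j\lfloor m^2/4\rfloor+\Phi_m(n-j,\Lambda).$$
Equality holds if $j$ minority counts equal $\lfloor m/2\rfloor$, and the others sum to $\Lambda$ and differ by at most one.
\end{lemma}
\begin{IEEEproof}
Each of the $j$ largest counts contributes at most $\lfloor m^2/4\rfloor$, which settles the case $j=n$. Otherwise, raise the remaining counts, keeping them integers at most $\lfloor m/2\rfloor$, until their sum is $\Lambda$. No term $a(m-a)$ decreases. Let $q=\lfloor\Lambda/(n-j)\rfloor$. Every integer $a$ satisfies $(a-q)(a-q-1)\geq0$, that is,
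$$a(m-a)\leq a(m-2q-1)+q(q+1),$$
with equality for $a\in\{q,q+1\}$. Summing over the $n-j$ counts proves both claims.
\end{IEEEproof}

\begin{lemma}\label{lem:trim}
If $n\geq2e$, then every ambiguous multiset $Z$ of size $m$ satisfies $T_{2e}(Z)\leq m(t-e)$.
\end{lemma}
\begin{IEEEproof}
We may assume that $Z$ lies in $I_{d'}$ with $d'\geq d$. By~\eqref{eq:member}, the minority counts of the $n-d'$ tail coordinates sum to at most $m(t-\lceil d'/2\rceil)$. If $d'\leq2e$, then $\lceil d'/2\rceil=e$ and the tail has at least $n-2e$ coordinates, so the claim follows. If $d'>2e$, add $d'-2e$ head coordinates. This gives $n-2e$ coordinates whose counts sum to at most $m(t-d'/2)+(d'-2e)m/2=m(t-e)$.
\end{IEEEproof}

\section{Theoretical Analysis of the Distance Thresholds}\label{sec:D}

\subsection{Exact value of $D(n,m,t,d)$ for all parameters}

The obstacle identified in~\cite{WYZ} is to balance all coordinates while keeping the words distinct. We start from distinct words and balance them by local changes. The last step below is the standard switching argument for making a hypergraph almost regular.

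\begin{theorem}\label{thm:D}
For $1\leq d\leq n$, $t\geq\lceil d/2\rceil$, and $2\leq m\leq N(n,t,d)$,
$$D(n,m,t,d)=d\lfloor m^2/4\rfloor+\Phi_m\bigl(n-d,\Lambda_d(m)\bigr).$$
The maximum is attained by an $m$-subset $Z$ of $I_d$ with $T_d(Z)=\Lambda_d(m)$.
\end{theorem}
\begin{IEEEproof}
For any $m$-subset $Z$ of $I_d$, the minority counts of the tail sum to at most $W_d(m)$, and each is at most $\lfloor m/2\rfloor$. Hence $T_d(Z)\leq\Lambda_d(m)$, and Lemma~\ref{lem:convex} gives the upper bound.

We construct an extremal set in three steps. Let $c_k$ denote the number of words of the current set $Z$ with a one in coordinate $k$.

\emph{Step 1: balancing the heads.} By~\eqref{eq:member}, complementing the head preserves $I_d$. So $I_d$ splits into pairs $\{\bu\bv,\overline{\bu}\bv\}$. List its words pair by pair, in nonincreasing order of tail weight, and let $Z$ consist of the first $m$. Its total tail weight is $W_d(m)$. It consists of $\lfloor m/2\rfloor$ pairs and at most one further word, so every head coordinate has minority count $\lfloor m/2\rfloor$. The heads will not change again.

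\emph{Step 2: removing excess weight.} Suppose that the total tail weight exceeds $(n-d)\lfloor m/2\rfloor$. Then $c_k>m/2$ for some tail coordinate $k$. Changing this coordinate from one to zero is injective, so it cannot map all $c_k$ words with a one to the $m-c_k$ words of $Z$ with a zero. Choose a word whose image is outside $Z$, and replace it by that image. The image lies in $I_d$ by~\eqref{eq:member}, and the total tail weight drops by one. We repeat this until the total is $\Lambda_d(m)$.

\emph{Step 3: balancing the tails.} Suppose that $c_j\geq c_k+2$ for tail coordinates $j,k$. On these coordinates, more words of $Z$ show $(1,0)$ than $(0,1)$. Hence, for some word showing $(1,0)$, exchanging the two entries gives a word outside $Z$. Make this replacement. It preserves the head and the tail weight, and thus membership in $I_d$. It also decreases $\sum_{i>d}c_i^2$, so the process terminates.

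Now the numbers $c_k$ with $k>d$ sum to $\Lambda_d(m)\leq(n-d)\lfloor m/2\rfloor$ and differ by at most one. Each is therefore at most $\lfloor m/2\rfloor$ and equals the minority count $a_k$. Thus $T_d(Z)=\Lambda_d(m)$, and equality holds in Lemma~\ref{lem:convex}.
\end{IEEEproof}

\begin{remark}
The bound of~\cite[Theorem 4]{WYZ} is the same expression with $m(t-e)$ in place of $\Lambda_d(m)$. It is therefore exact, without any divisibility assumption, if $m\leq N_{t-e}(n,t,d)$ and $m(t-e)\leq(n-d)\lfloor m/2\rfloor$. For large $t$, the truncation in $\Lambda_d(m)$ is needed even for an upper bound: $D(3,2,2,2)=3$, while the untruncated expression equals $2$.
\end{remark}

\subsection{The optimal reconstruction condition}

By definition, a set $Z$ of $m\geq2$ words is triggering if and only if
\begin{equation}\label{eq:all}
S(Z)>D(n,m,t,d')\quad\text{for all $d'$ with } d\leq d'\leq\min\{n,2t\}\text{ and } m\leq N(n,t,d').
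\end{equation}
Theorem~\ref{thm:D} makes this explicit for all parameters. To reduce it to one inequality, we compare the sets $I_{d'}$ layer by layer. The first part of the next lemma refines the known equality $N(n,t,2k-1)=N(n,t,2k)$.

\begin{lemma}\label{lem:inject}
Let $1\leq k\leq t\leq(n-\sqrt n)/2$.
\begin{enumerate}
\item There is a bijection $I_{2k-1}\to I_{2k}$ that preserves the last $n-2k$ coordinates.
\item If $k<t$, there is an injection $I_{2k+2}\to I_{2k}$ that raises the tail weight by exactly one. Here the tails have lengths $n-2k-2$ and $n-2k$, respectively.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Write a word as $\bu b\bv$ with $\bu\in\Sigma_2^{2k-1}$ and $b\in\Sigma_2$. Let $g\geq k$ be the number of occurrences of the majority symbol of $\bu$. The word lies in $I_{2k-1}$ exactly when $g+b+\wt(\bv)\leq t$. Replace $b$ by the majority symbol of $\bu$ if $b=1$, and by the other symbol if $b=0$. This permutes $\Sigma_2^n$. In the new head of length $2k$, a most frequent symbol occurs $g+b$ times. By~\eqref{eq:member}, the permutation maps $I_{2k-1}$ onto $I_{2k}$.

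2) Fix $1\leq w\leq t-k$. Put $L=n-2k$, $j=t-k-w$, and $P_k=\sum_{|h|\leq j}\binom{2k}{k+h}$. Define $P_{k+1}$ with the same $j$. By~\eqref{eq:member}, $I_{2k}$ has $\binom LwP_k$ words of tail weight $w$, and $I_{2k+2}$ has $\binom{L-2}{w-1}P_{k+1}$ words of tail weight $w-1$. It suffices to show that the first number is at least the second. Applying Pascal's identity twice gives
$$P_{k+1}=4P_k-2\binom{2k}{k+j}+2\binom{2k}{k+j+1}\leq4P_k.$$
Moreover, $L-2w\geq n-2t\geq\sqrt n\geq\sqrt L$, so
$$\binom Lw\Big/\binom{L-2}{w-1}=\frac{L(L-1)}{w(L-w)}=\frac{4(L^2-L)}{L^2-(L-2w)^2}\geq4.$$
These two inequalities give the required comparison.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $n\geq2e$ and $2\leq m\leq N(n,t,2e)$. Assume that
$$t\leq\frac{n-\sqrt n}{2}\qquad\text{or}\qquad m\leq M_0\triangleq\binom{2e}{e}\binom{n-2e}{t-e}.$$
Let $Z\subseteq B_t(\x)$ be a set of $m$ reads of $\x\in\C$. If
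\begin{equation}\label{eq:T}
T_{2e}(Z)>\Lambda_{2e}(m),
\end{equation}
then $Z$ is not ambiguous, and so it determines $\x$. In particular, \eqref{eq:T} holds whenever
\begin{equation}\label{eq:S}
S(Z)>D(n,m,t,2e).
\end{equation}
Both thresholds are attained by an ambiguous set. Hence $Z$ is triggering if and only if \eqref{eq:S} holds.
\end{theorem}
\begin{IEEEproof}
Suppose that $Z$ is ambiguous. Since $T_{2e}(Z)\leq(n-2e)\lfloor m/2\rfloor$ always holds, \eqref{eq:T} fails once we show that $T_{2e}(Z)\leq W_{2e}(m)$.

There are $M_0$ words in $I_{2e}$ with tail weight $t-e$, and none with larger tail weight. So if $m\leq M_0$, then $W_{2e}(m)=m(t-e)$ and Lemma~\ref{lem:trim} applies.

Now let $t\leq(n-\sqrt n)/2$. Assume that $Z\subseteq I_{d'}$ with $d'\geq d$, and put $k=\lceil d'/2\rceil$, so that $e\leq k\leq t$. Let $A$ be the total weight of $Z$ on the last $n-2k$ coordinates. Apply the first part of Lemma~\ref{lem:inject} if $d'$ is odd, and then the second part $k-e$ times. We obtain $m$ distinct words of $I_{2e}$ with total tail weight $A+m(k-e)$. Considering the minority counts of $Z$ on its last $n-2e$ coordinates, we get
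$$T_{2e}(Z)\leq A+(2k-2e)\frac m2\leq W_{2e}(m).$$

By Lemma~\ref{lem:convex} and Theorem~\ref{thm:D}, if \eqref{eq:T} fails then so does \eqref{eq:S}. Finally, the extremal subset of $I_{2e}$ in Theorem~\ref{thm:D} is ambiguous and attains both thresholds.
\end{IEEEproof}

\begin{remark}\label{rem:range}
The case $m\leq M_0$ already contains the range of~\cite[Theorem 3]{WYZ}. Indeed, if $t=e$ then $M_0=N(n,t,2e)$. If $t>e$ and $n\geq m(t-e)+d$, then $M_0\geq2\binom{m(t-e)-1}{t-e}\geq m$.

The bound on $t$ cannot be replaced by $t\leq n/2$. For $n=4$ and $t=d=2$, the six words of weight two lie in $B_2(0000)\cap B_2(1111)$ and have distance sum $36$, whereas $D(4,6,2,2)=34$. A related failure of monotonicity, for intersections of spheres, appears in~\cite{PYRW}.
\end{remark}

\begin{example}
Let $n=8$, $t=d=2$, and $m=14$. Then $\Lambda_2(14)=12$ and $D(8,14,2,2)=242$, while the upper bound of~\cite{WYZ} is $260$. Take the thirteen words of weight two with a one in at least one of the first two coordinates, together with $00110000$. Their minority counts are $7,7,3,3,2,2,2,2$, so their distance sum is $260$. They satisfy~\eqref{eq:S} but do not exceed the earlier bound.
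\end{example}

\section{Explicit Reconstruction Algorithms}\label{sec:alg}

From now on, $Z=\{\z_1,\dots,\z_m\}\subseteq B_t(\x)$ with $\x\in\C$. We access the code through a \emph{half-distance decoder} $\Dec$. If its input is within distance $\lfloor(d-1)/2\rfloor=e-1$ of a codeword, it returns that codeword. Otherwise it returns any codeword or reports failure. Running times exclude the calls to $\Dec$, which we count separately. In this section $n\geq2e$.

\subsection{Reconstruction from weighted reads}

For a rational probability vector $\p=(p_1,\dots,p_m)$, put
$$\mu_k=\sum_{i=1}^mp_iz_{i,k},\qquad\nu_k=\min\{\mu_k,1-\mu_k\},$$
and let $T(\p)$ be the sum of the $n-2e$ smallest $\nu_k$. If $\p$ gives the relative multiplicities in a multiset $Y$ of $\ell$ reads, then $T(\p)=T_{2e}(Y)/\ell$. For every real $\theta$,
\begin{equation}\label{eq:theta}
\sum_{k=1}^n\min\{\nu_k,\theta\}\leq T(\p)+2e\theta,
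\end{equation}
with equality when $\theta$ is the $2e$-th largest $\nu_k$. To see this, bound the terms of the $2e$ largest $\nu_k$ by $\theta$, and the others by $\nu_k$. Consequently, $\max_{\p}T(\p)$ is the value of the following linear program in $\p,\theta,\omega_1,\dots,\omega_n$:
\begin{equation}\label{eq:LP}
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_k\omega_k-2e\theta\\
\text{subject to}\quad&\omega_k\leq\mu_k,\quad\omega_k\leq1-\mu_k,\quad\omega_k\leq\theta\quad(1\leq k\leq n),\\
&\textstyle\sum_ip_i=1,\quad p_i\geq0\quad(1\leq i\leq m).
\end{aligned}
\end{equation}
For a real $\lambda$, let $\y^\lambda$ be the word with a one exactly in the coordinates where $\mu_k>\lambda$.

\begin{algorithm}
\caption{Reconstruction from weighted reads}\label{alg:LP}
Find a rational optimal $\p$ in \eqref{eq:LP}, and stop with failure if $T(\p)\leq t-e$\;
Let $\theta$ be the $2e$-th largest of $\nu_1,\dots,\nu_n$\;
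\For{$\lambda\in\{\theta\}\cup\{\mu_k:\nu_k>\theta\}$}{
\If{$\Dec(\y^\lambda)$ is a codeword $\widehat{\x}$ with $Z\subseteq B_t(\widehat{\x})$}{\Return $\widehat{\x}$\;}
}
\end{algorithm}

\begin{theorem}\label{thm:LP}
Let $n\geq2e$, and suppose that $T(\p)>t-e$ for some $\p$. Then $Z$ is not ambiguous, and Algorithm~\ref{alg:LP} returns $\x$. It takes time polynomial in $m$ and $n$ and makes at most $2e$ calls to $\Dec$.
\end{theorem}
\begin{IEEEproof}
Let $\p$ and $\theta$ be chosen as in the algorithm. Clearing denominators gives a multiset $Y$ of reads with $T_{2e}(Y)>|Y|(t-e)$. By Lemma~\ref{lem:trim}, $Y$ is not ambiguous, and hence neither is $Z$. So no codeword other than $\x$ can be returned.

Put $\varepsilon_k=|\mu_k-x_k|$. Then $\varepsilon_k\geq\nu_k$ and $\sum_k\varepsilon_k=\sum_ip_id_H(\x,\z_i)\leq t$. Using equality in~\eqref{eq:theta},
\begin{align}
\sum_k\max\{\varepsilon_k-\theta,0\}&=\sum_k\varepsilon_k-\sum_k\min\{\varepsilon_k,\theta\}\nonumber\\
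&\leq t-T(\p)-2e\theta<e(1-2\theta).\label{eq:avg}
\end{align}
The left side is nonnegative, so $\theta<1/2$.

Choose $\lambda$ uniformly from $[\theta,1-\theta)$. If $x_k=0$, then $\y^\lambda$ differs from $\x$ in coordinate $k$ exactly when $\lambda<\varepsilon_k$. If $x_k=1$, this happens exactly when $\lambda\geq1-\varepsilon_k$. In either case the probability is at most $\max\{\varepsilon_k-\theta,0\}/(1-2\theta)$. By~\eqref{eq:avg}, the expected value of $d_H(\x,\y^\lambda)$ is less than $e$. Thus $d_H(\x,\y^\lambda)\leq e-1$ for some $\lambda$ in the interval, and then $\Dec(\y^\lambda)=\x$.

As $\lambda$ increases through the interval, $\y^\lambda$ changes only when $\lambda$ reaches some $\mu_k\in(\theta,1-\theta)$. These are the $\mu_k$ with $\nu_k>\theta$, and there are at most $2e-1$ of them. The loop therefore covers all the words $\y^\lambda$ with at most $2e$ calls. Finally, \eqref{eq:LP} has polynomial size, so a rational optimum can be found in polynomial time.
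\end{IEEEproof}

\begin{remark}\label{rem:compare}
Uniform weights give the condition $T_{2e}(Z)>m(t-e)$. Order the minority counts as $a_1\geq\dots\geq a_n$. Counting errors, in the manner of~\cite{JLL}, certifies that the majority word is within distance $e-1$ of $\x$ when $\sum_{k\leq e}(m-a_k)+\sum_{k>e}a_k>mt$. This inequality implies our condition, because $\sum_{e<k\leq2e}a_k\leq\sum_{k\leq e}a_k$. The stopping rule of~\cite[Theorem 3]{PYRW} requires that $m$ be odd and that every read be at distance exactly $t$ from the majority word. Then $\sum_ka_k=mt$ and $a_1<m/2$, so our condition holds again.
\end{remark}

\subsection{Triggering subsets and repeated reads}

As observed in~\cite{WYZ}, a non-triggering set can become triggering when reads are discarded or repeated. Both operations are choices of $\p$. Put
$$s\triangleq\min\{t,\lceil n/2\rceil\}-e,\qquad M_1\triangleq\binom{2e}{e}\binom{n-2e}{s}.$$
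We have $M_1\geq M_0$, since either $s=t-e$ or $\binom{n-2e}{s}$ is a central binomial coefficient. By Remark~\ref{rem:range}, the next theorem therefore covers all triggering subsets in the range of~\cite{WYZ}.

\begin{theorem}\label{thm:multi}
Let $n\geq2e$. Suppose that some multiset of reads from $Z$ is a triggering multiset, or that $Z$ contains a triggering set of size at most $M_1$. Then $T(\p)>t-e$ for some $\p$, and Algorithm~\ref{alg:LP} returns $\x$.
\end{theorem}
\begin{IEEEproof}
Let $Y$ be the given set or multiset. Its size $\ell$ is at least two, because ambiguous singletons exist. Put
$$\Lambda=\min\{\ell(t-e),(n-2e)\lfloor\ell/2\rfloor\},\qquad R=2e\lfloor\ell^2/4\rfloor+\Phi_\ell(n-2e,\Lambda).$$
We first show that $S(Y)>R$.

In the multiset case, form $\ell$ words whose heads alternate between $1^e0^e$ and $0^e1^e$. Divide $\Lambda$ ones as evenly as possible among the tail coordinates. Place them one coordinate after another, passing cyclically through the words. Each coordinate receives at most $\lfloor\ell/2\rfloor$ ones, in different words, and each word receives at most $\lceil\Lambda/\ell\rceil\leq t-e$ ones. This multiset lies in $I_{2e}$ and has distance sum $R$ by Lemma~\ref{lem:convex}. Hence $S(Y)>R$.

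In the set case, $I_{2e}$ has at least $M_1\geq\ell$ words of tail weight $s$, so $\ell s\leq W_{2e}(\ell)\leq\ell(t-e)$. Either $s=t-e$ or $s\geq(n-2e)/2$, and in both cases $\Lambda_{2e}(\ell)=\Lambda$. Theorem~\ref{thm:D} gives $S(Y)>D(n,\ell,t,2e)=R$.

Lemma~\ref{lem:convex} now yields $T_{2e}(Y)>\Lambda$. Since $T_{2e}(Y)\leq(n-2e)\lfloor\ell/2\rfloor$, it follows that $T_{2e}(Y)>\ell(t-e)$. Apply Theorem~\ref{thm:LP} to the relative multiplicities in $Y$.
\end{IEEEproof}

The converse fails. In fact, Theorem~\ref{thm:LP} applies to some reads that no test based only on pairwise distances can certify.

\begin{example}
Let $n=12$, $t=4$, and $d=5$, so that $e=3$. Let $Z$ consist of the four reads $0^{3i}1^30^{9-3i}$, $0\leq i\leq3$, of $0^{12}$. All minority counts equal one, so $T_6(Z)=6>4=m(t-e)$, and Algorithm~\ref{alg:LP} succeeds. All pairwise distances in $Z$ equal six. The same is true of the words
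$$111000\,100000,\quad100110\,010000,\quad010101\,001000,\quad001011\,000100,$$
which lie in $I_6$ and are therefore ambiguous. In particular, no subset or multiset of $Z$ is triggering.
\end{example}

\subsection{Hardness of finding a triggering set}

Algorithm~\ref{alg:LP} does not locate a triggering subset. That task, with the size prescribed, is the Hamming weighted clique problem of~\cite{WYZ}.

\begin{theorem}\label{thm:NP}
Given $t$, an even $d$, and $Z\subseteq B_t(0^n)$, it is NP-hard to decide whether $Z$ contains a triggering set. It is also NP-hard to decide, given $\ell$ in addition, whether some $\ell$-subset has distance sum greater than $D(n,\ell,t,d)$.
\end{theorem}
\begin{IEEEproof}
Given a graph $G$ on $m$ vertices and $j$ with $3\leq2j+1\leq m$, it is NP-hard to decide whether $G$ has an independent set of size $2j+1$~\cite{Karp}. (The target size can be made odd by adding an isolated vertex.) Put
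$$e=2j-1,\qquad d=2e,\qquad t=j-1+m^3,\qquad n=mt+2e.$$
Assign to each vertex a word of weight $t$, as follows. All the supports share $j-1$ coordinates. Each edge has $m^2$ coordinates of its own, which belong to the supports of its two ends. Each support is completed with private coordinates, of which it needs at least $m^2$. The words are distinct and use at most $mt$ coordinates.

Here $M_0\geq\binom{mt}{t-e}\geq m$. By Theorems~\ref{thm:D} and~\ref{thm:main}, a subset $Y$ of size $\ell\geq2$ is triggering exactly when $S(Y)$ exceeds
$$D(n,\ell,t,d)=2e\lfloor\ell^2/4\rfloor+\ell(\ell-1)(t-e).$$
If its vertices span $g$ edges, then $S(Y)=\ell(\ell-1)(t-j+1)-2m^2g$. With $h=\lceil\ell/2\rceil$ we have $2\lfloor\ell^2/4\rfloor=\ell(\ell-1)h/(2h-1)$, and so
$$S(Y)-D(n,\ell,t,d)=\ell(\ell-1)\frac{h-j}{2h-1}-2m^2g.$$
The first term is less than $m^2$, so the difference is positive exactly when $g=0$ and $h>j$. The triggering subsets thus correspond to the independent sets of size at least $2j+1$. This proves the first claim, and taking $\ell=2j+1$ proves the second.
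\end{IEEEproof}

\section{An Equivalent Condition for Unique Reconstruction}\label{sec:equiv}

Let $V(Z)\triangleq\bigcap_iB_t(\z_i)$ be the set of words consistent with the reads.

\begin{definition}
The set $Z\subseteq B_t(\x)$ \emph{identifies} $\x$ if $\C'\cap V(Z)=\{\x\}$ for every code $\C'$ of minimum distance at least $d$ that contains $\x$.
\end{definition}

Considering the codes $\{\x,\y\}$ shows that this holds exactly when $d_H(\x,\y)<d$ for all $\y\in V(Z)$. Every set of reads that is not ambiguous identifies $\x$. A particular code may have only one codeword in $V(Z)$ for reasons other than its minimum distance, and our results do not cover that situation.

The set $V(Z)$ can have order $n^t$ elements, but it is a union of balls whose number is bounded in terms of $t$ alone. For a word $\y$, let $\rho(\y)=\max_id_H(\y,\z_i)$, and let $f(\y)$ be the first read attaining this maximum. Following the branching idea of~\cite{GNR}, put $K_0=\{\z_1\}$. For $0\leq j<t$, let $K_{j+1}$ consist of the words obtained from some $\y\in K_j$ with $\rho(\y)\leq2t$ by flipping one coordinate in which $\y$ and $f(\y)$ differ. Define
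$$K\triangleq\{\y\in K_0\cup\dots\cup K_t:\rho(\y)\leq t\}.$$
Since $|K_j|\leq(2t)^j$, the set $K$ has at most $2(2t)^t$ elements and can be computed in time $O((2t)^tmn)$.

\begin{lemma}\label{lem:balls}
$V(Z)=\bigcup_{\y\in K}B_{t-\rho(\y)}(\y)$.
\end{lemma}
\begin{IEEEproof}
Each ball lies in $V(Z)$ by the triangle inequality. Conversely, let $\bw\in V(Z)$. Take the largest $j\leq t$ for which some $\y\in K_j$ satisfies $d_H(\y,\bw)\leq t-j$, noting that $j=0$ qualifies. It suffices to show that $\rho(\y)+d_H(\y,\bw)\leq t$.

Suppose otherwise. Then $\y\neq\bw$, so $j<t$. Also,
$$d_H(\y,f(\y))+d_H(\y,\bw)>t\geq d_H(\bw,f(\y)),$$
so in some coordinate $\y$ differs from both $f(\y)$ and $\bw$. As $\rho(\y)\leq\rho(\bw)+d_H(\y,\bw)\leq2t$, flipping that coordinate gives a word of $K_{j+1}$. This word is within distance $t-j-1$ of $\bw$, contradicting the choice of $j$.
\end{IEEEproof}

\begin{theorem}\label{thm:iff}
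A nonempty set $Z\subseteq B_t(\x)$ identifies $\x$ if and only if
\begin{equation}\label{eq:iff}
d_H(\x,\y)+t-\rho(\y)\leq d-1
\end{equation}
for all $\y\in K$. In that case \eqref{eq:iff} holds for all $\y\in V(Z)$. Given $\x$, the condition can be tested in time $O((2t)^tmn)$.
\end{theorem}
\begin{IEEEproof}
If \eqref{eq:iff} holds on $K$, then Lemma~\ref{lem:balls} gives $V(Z)\subseteq B_{d-1}(\x)$. Conversely, suppose that $Z$ identifies $\x$, and let $\y\in V(Z)$. The ball $B_{t-\rho(\y)}(\y)\subseteq V(Z)$ contains a word at distance $\min\{n,d_H(\x,\y)+t-\rho(\y)\}$ from $\x$. This distance is less than $d\leq n$, which gives~\eqref{eq:iff}. The time bound is that of computing $K$.
\end{IEEEproof}

The receiver still needs a candidate for $\x$. We use the following result of Ma and Sun~\cite{MS}: given $m$ binary words of length $n$ and a radius $t$, a word within distance $t$ of all of them can be found, if one exists, in deterministic time $O(mn+m2^{O(t)})$.

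\begin{theorem}\label{thm:general}
If $Z$ identifies $\x\in\C$, then $\x$ can be recovered in time $2^{O(t)}mn$ with at most $2^t$ calls to $\Dec$.
\end{theorem}
\begin{IEEEproof}
Find any $\y\in V(Z)$, and let $F$ be the set of coordinates in which $\y$ and $f(\y)$ differ. Then $|F|=\rho(\y)\leq t$. Apply $\Dec$ to every word that agrees with $\y$ outside $F$, and return the first resulting codeword that lies in $V(Z)$. Only $\x$ can be returned, and the cost is as stated.

It remains to show that $\x$ is found. Let $\x$ and $\y$ differ in $\alpha$ coordinates outside $F$ and in $\beta$ coordinates of $F$. Then
$$\alpha+\rho(\y)-\beta=d_H(\x,f(\y))\leq t,$$
while Theorem~\ref{thm:iff} gives
$$\alpha+\beta+t-\rho(\y)\leq d-1.$$
Adding these yields $2\alpha\leq d-1$. The word that agrees with $\x$ on $F$ and with $\y$ elsewhere is at distance $\alpha$ from $\x$, and so it is decoded to $\x$.
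\end{IEEEproof}

\begin{remark}
On arbitrary reads of $\x$, run this algorithm and test its output, if any, by Theorem~\ref{thm:iff}. A codeword that passes is the only one in $V(Z)$, and so equals $\x$. The combined procedure returns $\x$ if $Z$ identifies $\x$, and reports failure otherwise. For fixed $t$ it takes time $O(mn)$. This answers~\cite[Problem 1]{WYZ} for every $m$, in the version where only the minimum distance of the code is used to exclude other codewords.
\end{remark}

The two algorithms complement each other: a triggering set too large for Theorem~\ref{thm:multi} has size exponential in $t$.

\begin{theorem}\label{thm:poly}
Let $n\geq2e$ and $Z\subseteq B_t(\x)$ with $\x\in\C$. Suppose that $Z$ contains a triggering set of any size, or that some multiset of its reads is a triggering multiset. Then $\x$ can be recovered with running time and number of calls to $\Dec$ bounded by a polynomial in $m$ and $n$ that does not depend on $t$ or $d$.
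\end{theorem}
\begin{IEEEproof}
Run Algorithm~\ref{alg:LP}. By Theorems~\ref{thm:LP} and~\ref{thm:multi}, either it returns $\x$, or it stops with failure and $Z$ contains a triggering set of size greater than $M_1$. In the latter case $Z$ is not ambiguous, so it identifies $\x$.

We have $\binom{2e}{e}\geq2^e$. Also $\binom{n-2e}{s}\geq2^{s-1}$: this is trivial for $s=0$, and otherwise follows from $n-2e\geq2s-1$. Since $e+s=\min\{t,\lceil n/2\rceil\}\geq t/2$, we get $m>M_1\geq2^{t/2-1}$, that is, $2^t<4m^2$. The algorithm of Theorem~\ref{thm:general} therefore recovers $\x$ within the stated bounds.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

We have determined $D(n,m,t,d)$ wherever it is defined and, for $t\leq(n-\sqrt n)/2$, extended the single-inequality condition of~\cite{WYZ} up to Levenshtein's threshold. For $n\geq2e$, a polynomial-time half-distance decoder gives polynomial-time reconstruction whenever a triggering subset or multiset exists. We have also characterized the reads that identify a codeword. The following questions remain.
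\begin{itemize}
\item Which $d'$ gives the largest value in~\eqref{eq:all} when $t>(n-\sqrt n)/2$ and $m>M_0$?
\item How many decoder calls are necessary under the hypothesis of Theorem~\ref{thm:general}?
\item What is the analogue of Theorem~\ref{thm:D} over larger alphabets, where a head coordinate can differ from both centers?
\end{itemize}

\end{document}
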